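\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Optimal Determination of the Structural Dimension\\ in Sufficient Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient dimension reduction replaces $p$ predictors by $d$ linear combinations, and the number $d$ must be learned from the $N$ observations. The difficulty is governed by the gap, the squared $L_2$ distance from the regression function to all functions of $d-1$ linear combinations. For links in the Barron class, Yang and Yang showed that $d$ can be identified when the gap is of larger order than $(\log N/N)^{1/2}$. We show that the exact order of the smallest detectable gap is
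\[
N^{-1/2}\Big(\frac{p\log N}{N}\Big)^{1/(d+2)}+\frac{p\log N}{N}
\]
whenever $d<p$ and $p\log N\le N^{1-\eta}$, with $d$ and $\eta>0$ fixed. For fixed $p$ this is smaller, by a power of $N$, than the minimax risk of estimating the regression function. The rate is attained by a lightly penalized neural network whose overfitting is corrected with random signs. The procedure needs neither the law of the predictors nor that of the noise. It also estimates the central space with minimax optimal loss of regression information, and it extends to Barron classes of every order and to practical dimension reduction.
\end{abstract}

\section{Introduction}

Nonparametric regression on many predictors becomes tractable when the response depends on a few linear combinations of them. Sufficient dimension reduction (SDR) looks for these combinations. Their span is the central space and their number is the structural dimension. A direction that is dropped at this stage is lost to all later analysis, so it matters how weak a direction can be and still be found.

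Classical rules for the structural dimension include sequential tests for sliced inverse regression \cite{li1991}, cross-validation for minimum average variance estimation \cite{xia2002}, information criteria \cite{zhu2006} and the ladle estimator \cite{luo2016}. Neural networks with a narrow linear first layer were used for SDR in \cite{kapla2022}. Yang and Yang \cite{yy} selected the width of that layer by a penalized validation error and a golden ratio search. For links in the Barron class \cite{barron1993,barron1994} they proved consistency under a fixed gap (their Theorem 2). Their Theorem 5 lets the gap $c_N^2$ shrink, provided that
\begin{equation}\label{eq:old}
c_N^2\gg\delta_N^2+(\log N/N)^{1/2}+n_{va}^{-1/2},
\end{equation}
where $\delta_N$ bounds the misspecification and $n_{va}$ is the validation sample size.

More recently, Xu and Yu \cite{xuyu} proved consistency of the first layer for the central mean subspace when its dimension is known. Tan, Liu and Lin \cite{tan2026} proved that a group-penalized network selects the dimension under a minimum signal condition on its weights. Ma and Yang \cite{mayang} showed that the minimax squared risk for estimating a $d$-variate Barron function of order $s$ is $N^{-(d+2s)/(2d+2s)}$ up to logarithms. An argument that controls a selection criterion through the estimation risk therefore cannot go below this order. Testing can be easier than estimation, as is well understood for a simple null hypothesis in Gaussian white noise \cite{lepski1999,ingster2000,baraud2002} and for the relevance of a given direction under Sobolev smoothness \cite{comminges2013}. In SDR, however, the smaller model contains an unknown subspace and an unknown link, and the laws of the predictors and the noise are unknown. We know of no earlier sharp threshold for this problem.

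In this paper we determine the threshold up to a constant factor. For links of Barron order $s>0$ it is
\begin{equation}\label{eq:rho}
\rho_d^2=N^{-1/2}\Big(\frac{p\log N}{N}\Big)^{s/(d+2s)}+\frac{p\log N}{N}.
\end{equation}
The class in \cite{yy} has $s=1$. Theorems \ref{thm:dim} and \ref{thm:prac} replace \eqref{eq:old} by $c_N^2\ge A(\delta_N^2+\rho_d^2)$, with error probability at most $N^{-p}$. Theorem \ref{thm:low} shows that no procedure is asymptotically better than guessing when the gap is a small multiple of $\rho_d^2$. Table \ref{tab} compares the exponents. For fixed $p$ and $d\ge3$, the threshold is even below the estimation risk in the smaller model of dimension $d-1$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
& general $d$ & $d=1$ & $d=2$ & $d=3$ & $d=5$\\
\midrule
Gap required in \cite{yy} & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Minimax estimation risk \cite{mayang} & $(d+2)/(2d+2)$ & $3/4$ & $2/3$ & $5/8$ & $7/12$\\
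Smallest detectable gap (this paper) & $(d+4)/(2d+4)$ & $5/6$ & $3/4$ & $7/10$ & $9/14$\\
\bottomrule
\end{tabular}
\caption{Exponents of $1/N$ for $s=1$ and fixed $p$, ignoring logarithms.}\label{tab}
\end{table}

Several ingredients come from earlier work. The optimal value of a Lasso problem was used to estimate a noise variance by Yu and Bien \cite{yubien}. Correcting a training error by resampling is the idea behind covariance and resampling penalties \cite{efron2004,arlot2009} and Wainwright's wild refitting \cite{wainwright2025}. The lattice expansion of Barron functions follows Siegel and Xu \cite{siegelxu}. The power of $N$ in the first term of \eqref{eq:rho} is the one known for detecting a signal in a weighted $\ell_1$ ball in white noise, and our lower bound adapts the sparse priors of that theory \cite{lepski1999,ingster2000,baraud2002}.

\section{Method}

\subsection{Preliminary}

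We observe $N\ge3$ independent copies $(X_i,Y_i)$ of
\[
Y=f(X)+\epsilon,
\]
where $X\in\R^p$ and the centered noise $\epsilon$ is independent of $X$. We write $\|h\|^2=E|h(X)|^2$ for functions, $|v|$ for the Euclidean norm, and $v\circ v'$ for the coordinatewise product. The information lost by a reduction $w\in\R^{p\times k}$ is measured by
\[
\Delta(w)=\inf_{\tilde g}\|f-\tilde g(w^T\cdot)\|=\big(E\,\mathrm{Var}(f(X)\mid w^TX)\big)^{1/2},
\qquad \Delta_k=\inf_{w\in\R^{p\times k}}\Delta(w),
\]
where $\tilde g$ runs over all measurable functions. The gap at dimension $d$ is $\Delta_{d-1}^2$. Assumption 2 of \cite{yy} states that it is bounded away from zero.

Fix $s>0$ and $C>0$. For a real function $g(z)=\int e^{\ii\omega^Tz}\nu(d\omega)$ on $\R^k$, let $\|g\|_s=\int(1+|\omega|)^s|\nu|(d\omega)$, and put
\[
\F_k=\{g(\beta^T\cdot):\ \beta\in\R^{p\times k},\ \beta^T\beta=I_k,\ \|g\|_s\le C\},
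\qquad \delta(k)=\inf_{h\in\F_k}\|f-h\|.
\]
The class $\F_0$ consists of constants. The candidate dimensions are $0,\dots,\bar d$, where $\bar d\le p$. For fixed $p$ one may take $\bar d=p$.

A random vector $\xi$ has \emph{convex concentration} with constant $\sigma$ if
\begin{equation}\label{eq:cc}
P\big(|\phi(\xi)-E\phi(\xi)|>\sigma\sqrt r\big)\le2e^{-r}
\end{equation}
for every $r>0$ and every convex $1$-Lipschitz function $\phi$.

\medskip
\noindent\textbf{Assumption 1:} $|f|\le C$, and $E|v^TX|^{2s+2}\le\kappa^{2s+2}$ for all unit vectors $v$.

\noindent\textbf{Assumption 2:} $(\epsilon_1,\dots,\epsilon_N)$ has convex concentration with constant $\sigma$.

\medskip
Vectors of independent bounded variables and Gaussian vectors with independent coordinates satisfy \eqref{eq:cc} with a constant free of the dimension \cite{ledoux2001}. By conditioning on one summand, the property passes to sums of two independent vectors. Thus Assumption 2 covers bounded noise, Gaussian noise and their independent sums. It is stronger than the finite variance with which the model is introduced in \cite{yy}, but it includes the bounded responses of \cite{barron1994}, on which the risk bounds of \cite{yy} rest. The predictor need not have a density.

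\medskip
\noindent\textit{Remark.} In \cite{yy}, $X$ is bounded, $p$ is fixed, and $\int|\omega||\nu|(d\omega)<\infty$. Up to an additive constant, which our procedure ignores, such a regression function agrees on the support of $X$ with a member of $\F_d$ for $s=1$ and a suitable $C$. Indeed, orthonormalize $\beta$ and take a smooth compactly supported $\chi$ equal to one on the range of $\beta^TX$. Then $\|\chi\cdot(e^{\ii\omega^T\cdot}-1)\|_1=O(|\omega|)$ uniformly in $\omega$.

\medskip
Throughout, $t=p\log N\le N$ and
\begin{equation}\label{eq:tune}
R_k=(N/t)^{1/(k+2s)},\qquad \lambda_k=\sqrt N R_k^{-s}=(tR_k^k)^{1/2},\qquad \rho_k^2=(\lambda_k+t)/N .
\end{equation}
This agrees with \eqref{eq:rho}, and $\rho_k$ is nondecreasing in $k$. In the upper bounds, $A,A_0,A_1$ are constants that depend only on $(s,\bar d,C,\kappa,\sigma)$. The value of $A$ may change from line to line.

\subsection{Approximation Bound}

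We use networks with two hidden layers. As in \cite{yy}, the first layer is linear and has $k$ nodes. The second consists of sine and cosine units:
\[
f_{\theta,w}(x)=\mathrm{Re}\sum_{\omega\in\Omega_k}\theta_\omega e^{\ii\omega^Tw^Tx},\qquad
\|\theta\|_s=\sum_{\omega\in\Omega_k}(1+|\omega|)^s|\theta_\omega| ,
\]
where $\theta_\omega\in\mathbb C$ and $\Omega_k=\{\omega\in N^{-1}\Z^k:|\omega|\le N^{1/s}\}$. The matrix $w$ belongs to $\W_k$, a maximal $N^{-1-1/s}$-separated set, in operator norm, of $p\times k$ matrices with orthonormal columns. For $k=0$ the network is constant.

\begin{proposition}\label{prop}
We have $\log|\W_k|+\log|\Omega_k|\le At$. Under Assumption 1, for every $h\in\F_k$ there are $w\in\W_k$ and $\theta$ with $\|\theta\|_s\le C$ such that $\|h-f_{\theta,w}\|\le A/N$.
\end{proposition}

\subsection{Error Bound for the Corrected Training Error}

We first symmetrize the noise by differencing. Let $n=\lfloor N/2\rfloor$ and, for $i\le n$ and any function $h$, set
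\[
y_i=Y_i-Y_{n+i},\qquad \tilde\epsilon_i=\epsilon_i-\epsilon_{n+i},\qquad (\D h)_i=h(X_i)-h(X_{n+i}).
\]
Then $y=\D f+\tilde\epsilon$. For $w\in\W_k$ and $v\in\R^n$ define
\begin{equation}\label{eq:L}
L_w(v)=\min_\theta\big\{|v-\D f_{\theta,w}|^2+2\lambda_k\|\theta\|_s\big\},\qquad
\bar S_w(v)=|v|^2-E_\zeta L_w(\zeta\circ v),
\end{equation}
where $\zeta$ is uniform on $\{-1,1\}^n$. Thus $L_w(v)$ is a penalized training error, and $\bar S_w(v)$ is the average reduction in that error which the network achieves after the signs of $v$ have been randomized. The corrected training error is
\begin{equation}\label{eq:Q}
Q(w)=L_w(y)+\min_{\|\theta\|_s\le C}\bar S_w(y-\D f_{\theta,w}).
\end{equation}
Let $\hat w_k$ minimize $Q$ over $\W_k$, and put $MSE_c(k)=Q(\hat w_k)/N$.

\begin{theorem}\label{thm:err}
Under Assumptions 1 and 2 there is a constant $A_0$ such that, with probability at least $1-N^{-p}$, for all $0\le k\le\bar d$,
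\begin{equation}\label{eq:two}
\frac{\Delta^2(\hat w_k)}{24}-A_0\rho_k^2\ \le\ MSE_c(k)-\frac{|\tilde\epsilon|^2}{N}\ \le\ A_0\big(\delta^2(k)+\rho_k^2\big).
\end{equation}
\end{theorem}

The proof rests on Lemmas \ref{lem:fixed} and \ref{lem:ball} in the Appendix. The term $|\tilde\epsilon|^2/N$ fluctuates at the order $N^{-1/2}$, but it is the same for every $k$ and cancels in comparisons. Comparing the two sides of \eqref{eq:two} gives an oracle inequality for the estimated space.

\begin{corollary}\label{cor}
On the event of Theorem \ref{thm:err}, $\Delta^2(\hat w_k)\le48A_0(\delta^2(k)+\rho_k^2)$ for all $0\le k\le\bar d$.
\end{corollary}

\noindent\textit{Remark.} The penalty $\lambda_k$ is deliberately small. It changes the training error of a function in $\F_k$ by only $O(\lambda_k)$, but it lets the network absorb up to about $R_k^k$ units of noise. The correction in \eqref{eq:Q} removes the mean of the absorbed amount and leaves a fluctuation of order $(tR_k^k)^{1/2}+t$. The choice \eqref{eq:tune} balances these two errors.

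\subsection{Structural Dimension Analysis}

For a tuning constant $a>0$ let
\begin{equation}\label{eq:CR}
CR(k)=MSE_c(k)+a\,k\,\rho_k^2,\qquad \hat d=\arg\min_{0\le k\le\bar d}CR(k),\qquad \hat\beta=\hat w_{\hat d}.
\end{equation}

\begin{theorem}\label{thm:dim}
Suppose that Assumptions 1 and 2 hold, $a>2A_0$, and $f\in\F_d$ for some $d\le\bar d$. If $d\ge1$, suppose also that
\[
\Delta_{d-1}^2\ge24(d+1)\,a\,\rho_d^2 .
\]
Then, with probability at least $1-N^{-p}$, we have $\hat d=d$ and $\Delta^2(\hat\beta)\le48A_0\rho_d^2$.
\end{theorem}

The required gap has the order that belongs to the true dimension $d$, although the procedure knows only $\bar d$. If no bounds on $\kappa$ and $\sigma$ are available, one can let $a=a_N$ tend to infinity arbitrarily slowly, as in \cite{yy}.

\subsection{Algorithm}

Algorithm \ref{alg} summarizes the procedure. For each $w$, both minimizations in \eqref{eq:Q} are convex. The search over $\W_k$ is exhaustive and the average over signs is exact. Like the global minimizer analyzed in \cite{yy}, the estimator is a theoretical one, and we claim no gain in running time.

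\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Structural dimension and central space}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data, $s$, $C$, $\bar d$, $a$
\STATE Form the differences $y_i=Y_i-Y_{n+i}$
\FOR{$k=0,\dots,\bar d$}
\STATE Compute $\lambda_k$ and $\rho_k$ by \eqref{eq:tune}
\STATE Minimize \eqref{eq:Q} over $\W_k$ to obtain $\hat w_k$ and $MSE_c(k)$
\ENDFOR
\RETURN $\hat d$ and $\hat\beta$ from \eqref{eq:CR}
\end{algorithmic}
\end{algorithm}

\subsection{Practical Dimension Reduction}

Yang and Yang \cite{yy} also allow the reduction to hold only approximately, with a given tolerance $\delta_N\ge0$. In our notation their condition is the following.

\medskip
\noindent\textbf{Assumption 3:} $\delta(d)\le\delta_N<c_N\le\Delta_{d-1}$ for some $1\le d\le\bar d$.

\begin{theorem}\label{thm:prac}
Suppose that Assumptions 1--3 hold, $a>2A_0$, and
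\[
c_N^2\ge24(d+1)\,a\,(\delta_N^2+\rho_d^2).
\]
Let $\hat d$ minimize $MSE_c(k)+ak(\delta_N^2+\rho_k^2)$ over $0\le k\le\bar d$. Then, with probability at least $1-N^{-p}$, we have $\hat d=d$ and $\Delta^2(\hat w_{\hat d})\le48A_0(\delta_N^2+\rho_d^2)$.
\end{theorem}

The requirement $c_N>\delta_N$ is part of the definition of $d$, so the term $\delta_N^2$ costs only a constant factor. We show next that the term $\rho_d^2$ cannot be reduced.

\section{Optimality}

The lower bound holds even when the law of $X$ is known and smooth.

\medskip
\noindent\textbf{Assumption 4:} $X$ has an infinitely differentiable density $\pi$, and $\int|\partial_v^j\pi|\le\kappa_j$ for every $j\ge1$ and every unit vector $v$, with constants $\kappa_j$ free of $N$.

\medskip
The law $N(0,I_p)$ satisfies this with $\kappa_j=\sqrt{j!}$, and it satisfies the moment condition of Assumption 1, both uniformly in $p$. For fixed $p$, so does any smooth density on $\R^p$ supported in $[-1,1]^p$, with other constants. Let $P_f$ be the law of the sample with regression function $f$ and $N(0,1)$ noise.

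\begin{theorem}\label{thm:low}
Fix $d\ge1$ and $\eta\in(0,1)$. Let $N\to\infty$ with $p>d$ and $p\log N\le N^{1-\eta}$, and suppose that Assumption 4 holds. There is $c>0$, depending only on $(d,s,C,\eta)$ and the $\kappa_j$, with the following property. For every $f_0\in\F_{d-1}$ whose link has norm at most $C/2$, and all large $N$, there is a finite set $\mathcal H\subset\F_d$ such that each $f\in\mathcal H$ has $\Delta_{d-1}^2\ge c\rho_d^2$ and:
\begin{enumerate}
\item For every estimator $\tilde d$,
\[
P_0(\tilde d=d)+\max_{f\in\mathcal H}P_f(\tilde d\ne d)\ge1-o(1).
\]
Here $P_0=P_{f_0}$ if $p\log N\le N^{d/(2d+2s)}$. Otherwise $P_0$ has regression function $f_0$, and its noise is $N(0,1)$ plus a suitable independent centered variable bounded by $1$.
\item For every estimator $\tilde\beta\in\R^{p\times d}$,
\[
\max_{f\in\mathcal H}P_f\big(\Delta^2(\tilde\beta)\ge c\rho_d^2\big)\ge1-o(1).
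\]
\end{enumerate}
\end{theorem}

All these noise laws satisfy Assumption 2 with an absolute constant. Both conclusions of Theorem \ref{thm:dim} are therefore optimal in order, including their dependence on $p$ and on $\log N$.

\section{Conclusion}

For Barron links, $\rho_d^2$ is both the smallest gap at which the structural dimension can be identified and the smallest information loss that an estimate of the central space can guarantee. For $s=1$ and fixed $p>d$ it has order $N^{-(d+4)/(2d+4)}(\log N)^{1/(d+2)}$. Not knowing the law of the predictors costs only a constant factor.

The procedure uses the smoothness $s$, the radius $C$ and, in the practical setting, the tolerance $\delta_N$. The lower bound does not cover $d=p$, where no subspace has to be found. It remains open whether gradient training, combined with a fast search over $k$ as in \cite{yy}, can attain the threshold.

\section{Appendix}

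\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Volume comparison gives $|\W_k|\le(3N^{1+1/s})^{pk}$, and $|\Omega_k|\le(3N^{1+1/s})^k$. Let $h=g(\beta^T\cdot)$, where $g$ has Fourier measure $\nu$. Choose $w\in\W_k$ within $N^{-1-1/s}$ of $\beta$. Discard the frequencies with $|\omega|>N^{1/s}$, whose total $|\nu|$-mass is at most $C/N$. Round each remaining $\omega$ coordinatewise toward zero to $\omega'\in\Omega_k$, and let $\theta$ be the image of $\nu$ under this map. Since $|\omega'|\le|\omega|$, we have $\|\theta\|_s\le C$. Moreover,
\[
\|e^{\ii\omega^T\beta^T\cdot}-e^{\ii\omega'^Tw^T\cdot}\|\le\kappa|\beta\omega-w\omega'|\le\kappa(1+\sqrt k)/N .
\]
Integrating against $|\nu|$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:err}}

The first lemma treats a fixed design. Let $K\subset\R^n$ be nonempty, closed, convex and symmetric, with support function $\Pi(h)=\sup_{c\in K}\ip ch\in[0,\infty]$. Put
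\[
S(v)=\dist^2(v,K),\qquad \bar S(v)=E_\zeta S(\zeta\circ v),\qquad
L(v)=|v|^2-S(v)=\min_h\{|v-h|^2+2\Pi(h)\}.
\]
The last identity is convex duality. The functions $S$, $\bar S$ and $L$ are convex and even.

\begin{lemma}\label{lem:fixed}
Let $\mathcal G$ be a compact subset of the convex hull of $J$ vectors in $[-B,B]^n$. Let $\xi$ have independent symmetric coordinates and convex concentration with constant $B$, and let $M=E\dist^2(\xi,K/4)$. Fix $\mu\in[-B,B]^n$, $g_0\in\mathcal G$ and $r\ge1$, and put $U=\sqrt{Mr}+r$. With probability at least $1-16Je^{-r}$,
\[
-AU\ \le\ L(\mu+\xi)+\min_{g\in\mathcal G}\bar S(\mu+\xi-g)-|\xi|^2\ \le\ A\big(|\mu-g_0|^2+\Pi(g_0)+U\big),
\]
where $A$ depends only on $B$.
\end{lemma}

\begin{proof}
We use $J+7$ deviation bounds, each of which fails with probability at most $2e^{-r}$. Write $b=\mu-g_0$ and $S_0=ES(\xi)$. By symmetry $E\bar S(\xi)=S_0$, and $S_0\le M$. If $\phi\ge0$ is convex and $1$-Lipschitz, then \eqref{eq:cc} gives $\mathrm{Var}\,\phi(\xi)\le2B^2$ and the deviation bound
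\begin{equation}\label{eq:sq}
|\phi^2(\xi)-E\phi^2(\xi)|\le A\big(\sqrt{rE\phi^2(\xi)}+r\big).
\end{equation}

\emph{Step 1: the correction term.} The function $\bar S^{1/2}$ is an $L_2$ average of convex $1$-Lipschitz functions. Hence \eqref{eq:sq} gives $|\bar S(\xi)-S_0|\le AU$. A squared distance to a convex set is differentiable, with $|\nabla S|=2S^{1/2}$ and
\begin{equation}\label{eq:smooth}
0\le S(v+v')-S(v)-\ip{\nabla S(v)}{v'}\le|v'|^2 .
\end{equation}
By averaging, $\bar S$ also satisfies \eqref{eq:smooth}, and $|\nabla\bar S|\le2\bar S^{1/2}$. Since $\bar S$ is invariant under sign changes, $\nabla\bar S(\zeta\circ v)=\zeta\circ\nabla\bar S(v)$. Also $\xi$ has the same law as $\zeta\circ\xi$. Hoeffding's inequality in $\zeta$ therefore gives, for each fixed $v\in[-B,B]^n$, the deviation bound
\[
|\ip{\nabla\bar S(\xi)}{v}|\le2B\sqrt{2r\bar S(\xi)}.
\]
The right side is at most $AU$. Apply this to $\mu$ and to the $J$ given vectors. It follows that $|\ip{\nabla\bar S(\xi)}{\mu-g}|\le AU$ for all $g\in\mathcal G$. Now \eqref{eq:smooth} for $\bar S$ yields
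\begin{equation}\label{eq:corr}
S_0-AU\le\min_{g\in\mathcal G}\bar S(\mu+\xi-g)\le S_0+|b|^2+AU .
\end{equation}

\emph{Step 2: upper bound for $L$.} Subadditivity of $\Pi$ gives $L(\mu+\xi)\le L(b+\xi)+2\Pi(g_0)$. Since $S$ is convex and even and $\xi$ is symmetric, $ES(b+\xi)\ge S_0$. Also $ES(b+\xi)\le2M+2|b|^2$. Hence \eqref{eq:sq} gives $S(b+\xi)\ge S_0-A(|b|^2+U)$. Together with the deviation bound $|\ip b\xi|\le B|b|\sqrt r$, this shows that
\begin{equation}\label{eq:Lup}
L(\mu+\xi)-|\xi|^2\le-S_0+2\Pi(g_0)+A(|b|^2+U).
\end{equation}

\emph{Step 3: lower bound for $L$.} Let $T(h)=|\mu-h|^2+2\Pi(h)$ and
\[
F(v)=L(\mu+v)-|v|^2=\min_h\{T(h)+2\ip{\mu-h}{v}\}.
\]
Since $L$ is convex and even, $EF(\xi)\ge EL(\xi)-E|\xi|^2=-S_0$.

We first localize the minimizer. Let $h_0$ and $\hat h$ be the minimizers at $v=0$ and $v=\xi$, and put $\hat T=T(\hat h)\ge T(h_0)$. Then
\[
|\mu-h_0|\le\hat T^{1/2},\qquad |h_0-\hat h|\le2\hat T^{1/2},\qquad \Pi(h_0-\hat h)\le\hat T.
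\]
We use the deviation bounds $|\ip{\mu-h_0}{\xi}|\le B|\mu-h_0|\sqrt r$ and $\dist(\xi,K/4)\le\sqrt M+B\sqrt r$. Splitting $\xi$ into its projection on $K/4$ and a remainder gives
\[
|\ip{h_0-\hat h}{\xi}|\le\hat T/4+2\hat T^{1/2}(\sqrt M+B\sqrt r).
\]
Consequently
\[
F(\xi)=\hat T+2\ip{\mu-h_0}{\xi}+2\ip{h_0-\hat h}{\xi}\ge\hat T/2-\hat T^{1/2}(4\sqrt M+6B\sqrt r).
\]
Thus either $F(\xi)\ge0$, or $|\mu-\hat h|\le\hat T^{1/2}\le\varrho$, where $\varrho=8\sqrt M+12B\sqrt r$.

Define $F_\varrho$ like $F$, with $h$ restricted to the deterministic set $\{|\mu-h|\le\varrho,\ \Pi(h)<\infty\}$. If that set is empty, only the first alternative can occur. Otherwise $F_\varrho$ is concave and $2\varrho$-Lipschitz, and $F_\varrho\ge F$. So \eqref{eq:cc} gives $F_\varrho(\xi)\ge-S_0-2\varrho B\sqrt r$. In the second alternative $F(\xi)=F_\varrho(\xi)$. In either case
\begin{equation}\label{eq:Llow}
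L(\mu+\xi)-|\xi|^2\ge-S_0-AU .
\end{equation}
Adding \eqref{eq:corr} to \eqref{eq:Lup} and to \eqref{eq:Llow} proves the lemma.
\end{proof}

For $w\in\W_k$, put $Z_i=w^TX_i$ and
\[
K_w=\Big\{c\in\R^n:\ \Big|\sum_{i\le n}c_i\big(e^{\ii\omega^TZ_i}-e^{\ii\omega^TZ_{n+i}}\big)\Big|\le\lambda_k(1+|\omega|)^s\ \text{ for all }\omega\in\Omega_k\Big\}.
\]
Lasso duality gives $L_w(v)=\max_{c\in K_w}\{2\ip vc-|c|^2\}=|v|^2-\dist^2(v,K_w)$. So $L_w$ and $\bar S_w$ are the functions $L$ and $\bar S$ for $K=K_w$, and $\Pi(\D f_{\theta,w})\le\lambda_k\|\theta\|_s$. The second lemma bounds the corresponding $M$. We use Bernstein's inequality in the following form: a sum $V$ of independent variables in $[0,B]$ satisfies
\begin{equation}\label{eq:bern}
\tfrac12EV-2Br\le V\le2EV+2Br
\end{equation}
with probability at least $1-2e^{-r}$.

\begin{lemma}\label{lem:ball}
Suppose that Assumption 1 holds. Fix $w\in\W_k$ and $r=A_1t$ with $A_1\ge1$. There is an event determined by $Z_1,\dots,Z_{2n}$, of probability at least $1-2(3+\log_2N)e^{-r}$, on which every $\xi$ as in Lemma \ref{lem:fixed} satisfies
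\[
E_\xi\dist^2(\xi,K_w/4)\le A(R_k^k+t).
\]
Here $K_w$ is held fixed in the expectation, and $A$ may also depend on $B$ and $A_1$.
\end{lemma}

\begin{proof}
For $k=0$ we have $K_w=\R^n$. Let $k\ge1$, and write $R=R_k$ and $\lambda=\lambda_k$.

\emph{Step 1: reduction to Gaussian noise.} Let $\Gamma\sim N(0,I_n)$, and let $\Gamma^+$ be the vector of its absolute values. By \eqref{eq:cc} for a single coordinate, $|\xi_i|$ is stochastically smaller than $B'(1+\Gamma_i^+)$ for some $B'=B'(B)$. The function $\Phi(v)=E_\zeta\dist^2(\zeta\circ v,K_w/4)$ is convex and invariant under sign changes, so it is nondecreasing in each $|v_i|$. Since $3E\Gamma^+_i\ge2$, Jensen's inequality gives
\[
E\Phi(\xi)\le\tfrac12\Phi(2B'\mathbf 1)+\tfrac12E\Phi(2B'\Gamma^+)\le E\Phi(3B'\Gamma).
\]
It is therefore enough to bound $E\dist^2(\Gamma,K_w/(12B'))$.

\emph{Step 2: grouping the design points.} Let $T_i=\max(|Z_i|,|Z_{n+i}|)$. Assumption 1 gives $P(T_i>2^j)\le A2^{-(2s+2)j}$. Let $j^*$ be the least $j\ge0$ with $N2^{-(2s+2)j}\le t$. Define
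\[
I_0=\{i:T_i\le1\},\qquad I_j=\{i:2^{j-1}<T_i\le2^j\}\quad(1\le j\le j^*),\qquad I_\infty=\{i:T_i>2^{j^*}\}.
\]
For $j\le j^*$ we have $t\le AN2^{-(2s+2)j}$. By \eqref{eq:bern}, with the stated probability,
\begin{equation}\label{eq:shell}
|I_j|\le AN2^{-(2s+2)j}\quad(0\le j\le j^*),\qquad |I_\infty|\le At .
\end{equation}

\emph{Step 3: reduction to lattices.} Fix a smooth $\chi$ that equals one on the unit ball and has compact support in $(-\pi,\pi)^k$. Let $\hat\chi(\omega)=(2\pi)^{-k}\int\chi(z)e^{-\ii\omega^Tz}dz$. Expanding in a Fourier series gives
\[
e^{\ii\omega^Tz}=\sum_{m\in\Z^k}\hat\chi(m-2^j\omega)\,e^{\ii2^{-j}m^Tz}\qquad(|z|\le2^j).
\]
Since $\hat\chi$ decays rapidly and $1+2^{-j}|m|\le(1+|\omega|)(1+|m-2^j\omega|)$,
\[
\sum_m|\hat\chi(m-2^j\omega)|(1+2^{-j}|m|)^s\le A(1+|\omega|)^s .
\]
Let $K^{(j)}$ be the set of $c\in\R^{I_j}$ such that, for every $m\in\Z^k$, the real and imaginary parts of
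\begin{equation}\label{eq:forms}
\sum_{i\in I_j}c_i\big(e^{\ii2^{-j}m^TZ_i}-e^{\ii2^{-j}m^TZ_{n+i}}\big)
\end{equation}
are at most $c_0\lambda2^{-j/2}(1+2^{-j}|m|)^s$ in absolute value. Put $K^*=\prod_{j\le j^*}K^{(j)}$. The series $\sum_j2^{-j/2}$ converges. Hence, for a small enough constant $c_0$, the expansion above shows that $K^*\times\{0\}^{I_\infty}\subset K_w/(12B')$.

\emph{Step 4: the Gaussian measure of $K^*$.} At $c=\Gamma$, the real and imaginary parts of \eqref{eq:forms} have standard deviation at most $2|I_j|^{1/2}$. By \eqref{eq:shell} and $\lambda=\sqrt NR^{-s}$, each threshold is therefore at least
\[
c_0'\big((1+|m|)/\varrho_j\big)^s,\qquad \varrho_j=2^{-j/(2s)}R,
\]
standard deviations, for a constant $c_0'>0$. \v Sid\'ak's inequality \cite{sidak1967} states that centered jointly Gaussian variables satisfy $P(|G_l|\le x_l\text{ for all }l)\ge\prod_lP(|G_l|\le x_l)$. It extends to countable families by a monotone limit. With $\psi(x)=-\log P(|\Gamma_1|\le x)$, we obtain
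\begin{align*}
-\log P(\Gamma\in K^*\times\R^{I_\infty})&\le2\sum_j\sum_{m\in\Z^k}\psi\Big(c_0'\Big(\frac{1+|m|}{\varrho_j}\Big)^s\Big)\\
&\le2\sum_j\int_{\R^k}\psi\Big(c_0'\Big(\frac{|z|}{\sqrt k\varrho_j}\Big)^s\Big)dz=A\sum_j\varrho_j^k\le AR^k .
\end{align*}
We used that $\psi$ is decreasing and that $|z|\le\sqrt k(1+|m|)$ on $m+[0,1]^k$. The integral is finite because $\psi$ has a logarithmic singularity at zero and Gaussian decay at infinity.

The distance $\phi$ from $\Gamma$ to $K^*\times\R^{I_\infty}$ is $1$-Lipschitz. Gaussian concentration gives $P(\phi=0)\le\exp(-(E\phi)^2/2)$ and $\mathrm{Var}\,\phi\le1$. Thus $E\phi^2\le AR^k$. The coordinates in $I_\infty$ add $|I_\infty|\le At$ to the expected squared distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:err}]
Let $r=A_1t$, with $A_1$ chosen at the end. We apply Lemma \ref{lem:fixed} with $K=K_w$ and $\mathcal G=\{\D f_{\theta,w}:\|\theta\|_s\le C\}$. This set lies in the convex hull of the $4|\Omega_k|$ vectors $\pm2C\,\D\cos(\omega^Tw^T\cdot)$ and $\pm2C\,\D\sin(\omega^Tw^T\cdot)$. Both $K_w$ and $\mathcal G$ depend on the data only through the $Z_i=w^TX_i$. On the event of Lemma \ref{lem:ball},
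\[
U\le A\big((tR_k^k)^{1/2}+t\big)=AN\rho_k^2.
\]
The vector $\tilde\epsilon$ has independent symmetric coordinates and convex concentration with constant $\sqrt2\sigma$.

\emph{Upper bound.} By Proposition \ref{prop} there are deterministic $w\in\W_k$ and $\theta$ with $\|\theta\|_s\le C$ and $\|f-f_{\theta,w}\|\le\delta(k)+A/N$. Condition on the design, and take $\mu=\D f$, $\xi=\tilde\epsilon$ and $g_0=\D f_{\theta,w}$. Then $\Pi(g_0)\le C\lambda_k$. Also \eqref{eq:bern} gives $|\mu-g_0|^2\le A(N\delta^2(k)+t)$. Lemma \ref{lem:fixed} yields
\[
Q(\hat w_k)\le Q(w)\le|\tilde\epsilon|^2+AN(\delta^2(k)+\rho_k^2).
\]

\emph{Lower bound.} Fix any $w\in\W_k$. We turn part of the signal that $w$ misses into symmetric noise. For $i\le n$, generate $X_i$ as follows. Draw $Z_i$ from the law of $w^TX$. Draw $X_i^+$ and $X_i^-$ independently from the conditional law of $X$ given $w^TX=Z_i$. Let $X_i$ be $X_i^+$ or $X_i^-$ according to an independent uniform sign $\zeta_i'$. This does not change the joint law of the design and the noise. Put
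\[
\alpha_i=\frac{f(X_i^+)-f(X_i^-)}2,\qquad \mu_i=\frac{f(X_i^+)+f(X_i^-)}2-f(X_{n+i}),\qquad \xi=\zeta'\circ\alpha+\tilde\epsilon .
\]
Then $y=\mu+\xi$, $|\alpha_i|\le C$, $|\mu_i|\le2C$ and $E\alpha_i^2=\Delta^2(w)/2$.

Condition on all $X_i^\pm$ and $X_{n+i}$. This fixes $\mu$ and $\alpha$. It also fixes $K_w$ and $\mathcal G$, because $w^TX_i^+=w^TX_i^-=Z_i$. The vector $\xi$ has independent symmetric coordinates and convex concentration with a constant depending only on $C$ and $\sigma$. The two lemmas give $Q(w)\ge|\xi|^2-AN\rho_k^2$. Next, \eqref{eq:cc} applied given $\zeta'$ yields $|\ip{\zeta'\circ\alpha}{\tilde\epsilon}|\le\sigma|\alpha|\sqrt{2r}$, so that $|\xi|^2\ge|\tilde\epsilon|^2+|\alpha|^2/2-Ar$. Finally, \eqref{eq:bern} gives $|\alpha|^2\ge n\Delta^2(w)/4-Ar$. Since $n\ge N/3$,
\[
Q(w)\ge|\tilde\epsilon|^2+N\Delta^2(w)/24-AN\rho_k^2 .
\]

We need this for all $k\le\bar d$ and all $w\in\W_k$. By Proposition \ref{prop}, the total failure probability of all the bounds used is at most $e^{A't-r}$, where $A'$ does not depend on $A_1$. Taking $A_1=A'+1$ makes it at most $e^{-t}=N^{-p}$.
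\end{proof}

\subsection{Proof of Theorems \ref{thm:dim} and \ref{thm:prac}}

\begin{proof}
Take $\delta_N=0$ for Theorem \ref{thm:dim}. Let $v_k=\delta_N^2+\rho_k^2$, which is nondecreasing in $k$, and write $CR(k)=MSE_c(k)+akv_k$. Work on the event of Theorem \ref{thm:err}. If $k>d$, then $kv_k-dv_d\ge v_k$, and so
\[
CR(k)-CR(d)\ge-A_0\rho_k^2-A_0v_d+av_k\ge(a-2A_0)v_k>0.
\]
If $k<d$, then $\Delta(\hat w_k)\ge\Delta_{d-1}$, and so
\[
CR(k)-CR(d)\ge\Delta_{d-1}^2/24-2A_0v_d-adv_d\ge(a-2A_0)v_d>0.
\]
Hence $\hat d=d$. Corollary \ref{cor} gives the bound on the information loss.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

\begin{proof}
Here constants depend on $(d,s,C,\eta)$ and the $\kappa_j$, and $N$ is large. Write $f_0=g_0(\beta_0^T\cdot)$, $\lambda=\lambda_d$ and $R=R_d\ge N^{\eta/(d+2s)}$. Inner products of functions are taken under the law of $X$. Let $\mathsf P_V$ be the orthogonal projection on a subspace $V$. If $v\perp V$ is a unit vector and $\phi$ is measurable with $|\phi|\le1$, integration by parts along $v$ gives
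\begin{equation}\label{eq:ibp}
\big|E\,\phi(\mathsf P_VX)e^{\ii\omega^TX}\big|\le\kappa_j|\omega^Tv|^{-j},\qquad\text{and in particular}\qquad |Ee^{\ii\omega^TX}|\le\kappa_j|\omega|^{-j}.
\end{equation}
For large $j$ these bounds are $O(N^{-4})$ as soon as $|\omega^Tv|$, respectively $|\omega|$, exceeds a constant multiple of $R^{1/2}$.

\emph{Step 1: the subspaces.} Let $\U$ be a maximal set of unit vectors orthogonal to $\beta_0$ whose pairwise angles have sine at least $R^{-1/2}$. Balls of radius $(2/R)^{1/2}$ around $\pm\U$ cover a unit sphere of dimension $p-d$. Their projections on a hyperplane cover the unit ball of $\R^{p-d}$, so $2|\U|\ge(R/2)^{(p-d)/2}$. Since $p-d\ge p/(d+1)$, there is $c_1>0$ with
\begin{equation}\label{eq:pack}
\log|\U|\ge c_1t.
\end{equation}
For distinct $u,u'\in\U$ and real $x,x'$ we have
\begin{equation}\label{eq:sep}
|xu+x'u'|\ge R^{-1/2}\max(|x|,|x'|).
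\end{equation}
Put $\beta_u=(u,\beta_0)\in\R^{p\times d}$.

\emph{Step 2: the functions.} Fix an integer $J\ge4/\eta$. In $\R^d$ let $b_1=e_1$ and $b_j=(J+1)^{j-1}e_1+e_j$ for $2\le j\le d$. These vectors form a basis, so there is $c_2\in(0,1/4)$ with $\max_j|b_j^Tz|\ge2c_2|z|$ for all $z$. We use finite sets $\Lambda_j$ contained in the disjoint balls $\{m:|m-Rb_j|\le c_2R\}$, their union $\Lambda$, and the functions
\[
h_{u,\theta}(x)=\tau\sum_{m\in\Lambda}\theta_m\cos(m^T\beta_u^Tx),\qquad \theta_m\in\{-1,0,1\}.
\]
Every $m\in\Lambda$ has $m_1\ge R/2$ and $|m|\le AR$. Let $\gamma\in(0,1)$ be a small constant. The constants $A$ below do not depend on $\gamma$.

\emph{Case I: $t\le R^d$}, which is equivalent to $t\le N^{d/(2d+2s)}$. Then $t\le\lambda\le R^d$. Let $\Lambda_j$ consist of all points of $B\Z^d$ in the $j$th ball, where the constant $B$ is chosen so that
\[
\kappa_{d+1}\sum_{0\ne m\in B\Z^d}|m|^{-d-1}\le1/4.
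\]
Thus $|\Lambda_j|\asymp R^d$. Put $\tau^2=\gamma/N$ and $q=\lambda/R^d$. Draw the $\theta_m$ independently with $P(\theta_m=1)=P(\theta_m=-1)=q/2$. Call $\theta$ admissible for $u$ if
\[
\tfrac12q|\Lambda_j|\le\sum_{m\in\Lambda_j}\theta_m^2\le2q|\Lambda_j|\quad(1\le j\le d),\qquad N\,E_Xh_{u,\theta}^4(X)\le R^{-s}.
\]
We have $q|\Lambda_j|\asymp\lambda\to\infty$ and
\[
NE_\theta E_Xh_{u,\theta}^4(X)\le N\tau^4\big(q|\Lambda|+3q^2|\Lambda|^2\big)\le A\lambda^2/N=AR^{-2s}.
\]
By the inequalities of Chebyshev and Markov, $\theta$ is admissible with probability $1-o(1)$, uniformly in $u$. The prior given $u$ is the law of $\theta$ conditioned on admissibility.

\emph{Case II: $t>R^d$}. Then $\lambda<t$. Let $\Lambda_j=\{Rb_j\}$ and $\tau^2=\gamma t/N$. The only admissible $\theta$ is $(1,\dots,1)$.

In both cases $|\Lambda|\le AN$. For admissible $\theta$, the link of $h_{u,\theta}$ has norm at most $A\tau R^s\sum_m|\theta_m|\le A\sqrt\gamma$. Moreover $\sup|h_{u,\theta}|=o(1)$, and
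\begin{equation}\label{eq:energy}
\tau^2\sum_{m\in\Lambda_j}\theta_m^2\ge\gamma\rho_d^2/A\qquad(1\le j\le d).
\end{equation}
Let $\mathcal H$ consist of all $f_0+h_{u,\theta}$ with $u\in\U$ and $\theta$ admissible for $u$. For small $\gamma$ we have $\mathcal H\subset\F_d$.

Let $G^{uu'}$ be the matrix with entries $E\cos(m^T\beta_u^TX)\cos(m'^T\beta_{u'}^TX)$ for $m,m'\in\Lambda$. Write each product of cosines as a sum, and use \eqref{eq:ibp}, \eqref{eq:sep} and the choice of $B$. This gives
\begin{equation}\label{eq:gram}
\max_m\sum_{m'}\big|(G^{uu}-I/2)_{mm'}\big|\le\tfrac14,\qquad \max_{m,m'}|G^{uu'}_{mm'}|=O(N^{-4})\quad(u\ne u').
\end{equation}

\emph{Step 3: the gap.} Say that a subspace $V$ \emph{misses} $u$ if some unit vector $v\perp V$ has $|\beta_u^Tv|\ge R^{-1/2}/2$. Suppose this holds, and let $f=f_0+h_{u,\theta}\in\mathcal H$. By the choice of $c_2$, there is $j$ with $|m^T\beta_u^Tv|\ge c_2R^{1/2}/2$ for all $m\in\Lambda_j$. Let $h^{(j)}$ be the part of $h_{u,\theta}$ with $m\in\Lambda_j$, let $W$ be the left side of \eqref{eq:energy}, and let $f_V=E[f(X)\mid\mathsf P_VX]$.

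By \eqref{eq:ibp}, $\ip{f_V}{h^{(j)}}=O(N^{-3})$. Applying \eqref{eq:ibp} in the direction $u\perp\beta_0$ gives $\ip{f_0}{h^{(j)}}=O(N^{-3})$ as well. By \eqref{eq:gram} and $|\theta_m|=\theta_m^2$, we have $\ip{h_{u,\theta}}{h^{(j)}}\ge W/4$ and $\|h^{(j)}\|^2\le W$. Therefore
\begin{equation}\label{eq:gap}
\|f-f_V\|^2\ge\frac{\ip{f-f_V}{h^{(j)}}^2}{\|h^{(j)}\|^2}\ge\frac W{25}\ge c\rho_d^2 .
\end{equation}

If $\dim V<d$, the column space of $\beta_u$ contains a unit vector orthogonal to $V$, so $V$ misses every $u$. This proves $\Delta_{d-1}^2\ge c\rho_d^2$ on $\mathcal H$. If $\dim V=d$ and $V$ does not miss $u$, then $\|\mathsf P_V-\beta_u\beta_u^T\|_{op}<R^{-1/2}/2$. For $u\ne u'$ we have $\|\beta_u\beta_u^T-\beta_{u'}\beta_{u'}^T\|_{op}\ge R^{-1/2}$. So any $V$ of dimension at most $d$ misses all but at most one $u\in\U$.

\emph{Step 4: second moments.} Let $\ell_u$ be the likelihood ratio of $P_{f_0+h_{u,\theta}}$ to $P_0$, averaged over the prior given $u$. We claim that, uniformly in $u\ne u'$,
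\begin{equation}\label{eq:second}
E_0\ell_u\ell_{u'}\le1+o(1),\qquad E_0\ell_u^2\le2e^{A\gamma t}.
\end{equation}

In Case I, $P_0=P_{f_0}$. For admissible $h=h_{u,\theta}$ and $h'=h_{u',\theta'}$, the product of the two likelihood ratios has $P_0$-mean
\[
\big(Ee^{h(X)h'(X)}\big)^N\le\exp\big(N\ip h{h'}+NEh^2(X)h'^2(X)\big)\le\exp\big(\gamma\theta^TG^{uu'}\theta'+R^{-s}\big).
\]
For $u\ne u'$ this is at most $1+o(1)$ by \eqref{eq:gram}. For $u=u'$, put $z=G^{uu}\theta'$. Then $|z_m|\le1$ and $|z|^2\le|\theta'|^2\le A\lambda$. Under the unconditioned law of $\theta$,
\[
E_\theta e^{\gamma\theta^Tz}=\prod_m\big(1+q(\cosh(\gamma z_m)-1)\big)\le e^{q\gamma^2|z|^2}\le e^{A\gamma t},
\]
because $q\lambda=t$. Conditioning on admissibility costs a factor $1+o(1)$. This proves \eqref{eq:second} in Case I.

In Case II, let $H=\tau\sum_{j\le d}\cos\Theta_j$, where the $\Theta_j$ are independent and uniform on $[0,2\pi]$. Let $\varphi$ be the standard normal density. Under $P_0$ the noise has density $\varphi_0(z)=E\varphi(z-H)$. We have $|H|\le1$, and Jensen's inequality gives $\varphi_0\ge e^{-1/2}\varphi$. Hence the function
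\[
\Psi(x,x')=\int\frac{\varphi(z-x)\varphi(z-x')}{\varphi_0(z)}\,dz
\]
has partial derivatives up to order $J+1$ bounded by $A$ on $[-1,1]^2$. Writing $h_u$ for $h_{u,\theta}$, we have $E_0\ell_u\ell_{u'}=[E\Psi(h_u(X),h_{u'}(X))]^N$. For an independent copy $H'$ of $H$ we have $E\Psi(H,H')=1$.

Let $u\ne u'$. A mixed moment of $(h_u(X),h_{u'}(X))$ of total order at most $J$ is a linear combination, with bounded coefficients, of the quantities $Ee^{\ii\omega^TX}$, where
\[
\omega=R\sum_{j\le d}(l_j\beta_u+l_j'\beta_{u'})b_j,\qquad l,l'\in\{-J,\dots,J\}^d .
\]
The terms with $l=l'=0$ give exactly the corresponding moment of $(H,H')$. If $l\ne0$, then $\sum_jl_j(J+1)^{j-1}$ is a nonzero integer, and likewise for $l'$. So for every other term, \eqref{eq:sep} shows that the component of $\omega$ orthogonal to $\beta_0$ has length at least $R^{1/2}$. By \eqref{eq:ibp}, the moments agree up to $O(N^{-4})$. Taylor's formula and $\tau\le N^{-\eta/2}$ now give
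\[
E\Psi(h_u(X),h_{u'}(X))=1+O(N^{-4}+\tau^{J+1})=1+O(N^{-2}).
\]
This proves the first bound in \eqref{eq:second}. For the second, Jensen's inequality gives $1/\varphi_0(z)\le E[1/\varphi(z-H)]$. Hence $\Psi(x,x)\le Ee^{(x-H)^2}\le e^{4d^2\tau^2}$ for $|x|\le d\tau$, and $E_0\ell_u^2\le e^{4d^2\gamma t}$.

\emph{Step 5: conclusion.} Choose $\gamma$ so small that $A\gamma\le c_1/2$ in \eqref{eq:second}, and draw $u$ uniformly from $\U$. By \eqref{eq:pack} and \eqref{eq:second}, the mixture likelihood ratio $\bar\ell=|\U|^{-1}\sum_u\ell_u$ satisfies $E_0\bar\ell^2\le1+o(1)$. The total variation distance between $P_0$ and the mixture therefore tends to zero. This proves part 1.

For part 2, let $\mathcal E_u$ be the event that the column space of $\tilde\beta$ does not miss $u$. By Step 3 these events are disjoint. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1{|\U|}\sum_uE_0[\ell_u\mathbf 1_{\mathcal E_u}]\le\frac1{|\U|}\sum_u\big(E_0\ell_u^2\big)^{1/2}P_0(\mathcal E_u)^{1/2}\le\Big(\frac{\max_uE_0\ell_u^2}{|\U|}\Big)^{1/2}\to0 .
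\]
So the column space of $\tilde\beta$ misses the true $u$ with probability $1-o(1)$ under the mixture, and \eqref{eq:gap} completes the proof.
\end{proof}

\end{document}
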